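\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Linear Data Compression without a Fiducial Model:\\
the Number of Combinations Needed at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MOPED algorithm of Heavens, Jimenez \& Lahav replaces a spectrum which depends on $M$ parameters by $M$ weighted sums. For gaussian noise of fixed covariance it preserves the Fisher matrix, but this is guaranteed only at a fiducial point which has to be guessed. We remove the fiducial point by letting each weighting vector depend on the sums already formed. Fix any smooth, one-to-one model of full rank on a compact box or torus, and any number $n$ of spectra. We show that the catalogue can be reduced to $nM+M+1$ sums whose fractional loss of Fisher information tends to zero with the noise level $\sigma$, uniformly over parameter space. The surcharge over MOPED is thus $M+1$ numbers for the whole catalogue. The noise may be gaussian, with fixed or parameter-dependent covariance, or Poisson. The count cannot be improved: for generic periodic models with enough pixels and fixed gaussian noise, one sum fewer loses a fraction bounded away from zero. More generally, for fixed gaussian or Poisson noise, $n[\binom{M+r}{r}-1]+M+1$ sums give a loss $o(\sigma^{2r-2})$, and this count is optimal in the same sense for every $r\ge1$.
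\end{abstract}

\section{Introduction}

A survey typically records thousands of fluxes for each object in order to learn a few physical quantities. It is natural to ask how many weighted sums of the fluxes must be kept if the error bars are not to grow. Building on the one-parameter analysis of Tegmark, Taylor \& Heavens (1997), Heavens, Jimenez \& Lahav (2000, hereafter HJL) showed that one sum per parameter reproduces the Fisher matrix when the noise is gaussian with fixed covariance. Their method is known as MOPED. Alsing \& Wandelt (2018) extended it to other likelihoods by using the score, which is in general nonlinear in the data.

Both theorems hold at one fiducial point. Elsewhere information can be lost (Pyne et al.\ 2026), and the compressed likelihood can have false peaks (Graff, Hobson \& Lasenby 2011). HJL suggested iterating, Protopapas, Jimenez \& Alcock (2005) used several fiducial points, and Li, Heavens \& Jaffe (2026) append numerically selected directions. All of these remedies cost extra numbers for every object. As far as we know, none comes with a count which is valid for all models, or with a proof that its count is minimal.

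Here we find the minimal count at low noise. We allow each weighting vector to depend on the preceding sums, as it does when MOPED is iterated. For $n$ spectra with $M$ parameters each, drawn from a smooth, one-to-one model of full rank on a compact box or torus,
\begin{equation}
K=nM+M+1 \label{count}
\end{equation}
sums make the fractional loss tend to zero with the noise, at all parameter values at once. There are models for which $K-1$ sums do not. For these models a method which handles each spectrum separately needs $2M+1$ numbers per spectrum, so for a large catalogue (\ref{count}) is smaller by almost a factor of two. The saving comes from making one sum do two jobs: it stores information about one spectrum while locating the next.

Unlike the theorem of HJL, ours uses sequential weights and a low-noise limit. We prove that neither can be dropped if losslessness is wanted everywhere.

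Section 2 describes the method, and section 3 states the theorems, including higher orders and explicit rates. Section 4 gives an example, and section 5 compares the results with earlier work. The proofs are in the appendix.

\section{Method}

A noise-free spectrum is a vector $\mu(p)\in\R^N$, where $p$ lies in a parameter space $\Theta$. We assume throughout that
\begin{itemize}
\item $\Theta$ is a compact box in $\R^M$, or the torus $\T^M=(\R/2\pi\mathbb{Z})^M$;
\item $\mu$ is $C^\infty$ and one-to-one, with Jacobian of rank $M$, on a neighbourhood of $\Theta$.
\end{itemize}
A catalogue consists of $n$ independent spectra with parameters $\theta=(\theta^1,\ldots,\theta^n)\in\Theta^n$. We stack them into one vector,
\[
x=m(\theta)+z\in\R^{nN},\qquad m(\theta)=(\mu(\theta^1),\ldots,\mu(\theta^n)).
\]
The noise in a spectrum has zero mean and covariance $\sigma^2C$, where $0<\sigma\le1$ and $C$ is positive definite. We treat three cases:
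\begin{itemize}
\item[(G)] gaussian noise with constant $C$, as in the theorem of HJL;
\item[(P)] photon counts, where $\mu_i>0$ and the $x_i/\sigma^2$ are independent Poisson variables of mean $\mu_i/\sigma^2$, so that $C={\rm diag}(\mu)$;
\item[(V)] gaussian noise with $C$ a smooth function of the parameters.
\end{itemize}
Before orthogonalisation, the MOPED vectors at $p$ are
\[
w_\alpha(p)=C^{-1}\mu_{,\alpha}(p),\qquad \alpha=1,\ldots,M,
\]
where the comma denotes a parameter derivative.

A \emph{sequential linear compression} of length $K$ is a list
\[
y_j=b_j^tx,\qquad j=1,\ldots,K,
\]
in which $b_j\in\R^{nN}$ is a measurable function of $y_1,\ldots,y_{j-1}$. The data are consulted only through these $K$ sums. The weights need not be stored, since they can be reconstructed from $y$.

Let $F$ and $F^y$ be the Fisher matrices of $x$ and $y$. The \emph{fractional loss} $\Lambda(\theta)$ is the least $\lambda$ for which
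\[
F^y(\theta)\succeq(1-\lambda)F(\theta).
\]
No Fisher error bar, conditional or marginal, grows by more than a factor $(1-\Lambda)^{-1/2}$.

\subsection{The fiducial model}

HJL obtain $\Lambda(\theta_0)=0$ at one point $\theta_0$, with $nM$ fixed vectors. The following elementary observation limits what can hold at all points.

\begin{proposition}
Assume (G), suppose that $\mu(\Theta)$ lies in no affine hyperplane, and let $K<nN$.
\begin{itemize}
\item[(a)] With fixed weights, $\max_\theta\Lambda(\theta)\ge c>0$, where $c$ depends neither on the weights nor on $\sigma$.
\item[(b)] At no $\sigma>0$ does a sequential linear compression of length $K$ have $\Lambda(\theta)=0$ for all $\theta$.
\end{itemize}
\end{proposition}

For such a model, then, we must use sequential weights and ask that $\Lambda\to0$ as $\sigma\to0$.

\subsection{Compression of many spectra}

Take one spectrum first, and neglect the noise. Suitably chosen, $M$ sums leave a countable set of candidate parameters, and one further sum tells the candidates apart. The $M$ MOPED vectors at the surviving candidate then collect the information. This makes $2M+1$ numbers.

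The last $M$ vectors need not be exact, because tilting them through an angle $\eta$ costs a fraction of order $\eta^2$. We use this freedom to give them small components along the second spectrum. The contribution of the first spectrum to these sums can be predicted, so they also locate the second spectrum. Its MOPED vectors are tilted in turn towards the third, and so on. Only one spectrum's worth of locating sums is ever spent.

This argument leaves out three difficulties. The level sets of the sums may be singular, the candidates for each new spectrum must be told apart without an extra sum, and the scheme must tolerate noise uniformly in $\theta$. These are dealt with in the appendix.

\section{The general case}

Smaller losses require higher derivatives of the model. The number of partial derivatives $\partial^a$ of orders $1\le|a|\le r$ is
\[
d_r=\binom{M+r}{r}-1,
\]
so that $d_1=M$ and $d_2=M(M+3)/2$.

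\begin{theorem}
Fix the model and integers $n,r\ge1$. Assume (G) or (P), or assume (V) and $r=1$. For every $\epsilon>0$ there are a sequential linear compression of length
\[
K=nd_r+M+1
\]
and a number $\sigma_0>0$ such that
\[
\Lambda(\theta)\le\epsilon\,\sigma^{2r-2}\qquad\mbox{for all }\theta\in\Theta^n\mbox{ and all }\sigma\le\sigma_0.
\]
The compressed data determine an estimate of $\theta$ whose r.m.s.\ error is $O(\sigma)$, uniformly in $\theta$. For $r=1$ all the weighting vectors come from a finite list, fixed in advance.
\end{theorem}

Letting $\epsilon$ decrease slowly with $\sigma$ gives $\sup_\theta\Lambda=o(\sigma^{2r-2})$. The case $r=1$ is (\ref{count}). Since $F$ is of order $\sigma^{-2}$, the case $r=2$ makes the difference $F-F^y$ itself tend to zero.

For $n=1$, the first $M$ sums may be the MOPED numbers at any fiducial point, provided that their noise-free level sets are countable. Under (G) or (P) the compression is then also exactly lossless at that point for every $\sigma$, so the guarantee of HJL is retained.

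\subsection{Optimality of the count}

Call a real-analytic model on $\T^M$ \emph{$r$-generic} if
\begin{itemize}
\item[(i)] $\mu$ maps no nonconstant smooth arc into an affine subspace of codimension $M$;
\item[(ii)] at any $2M+2$ distinct points $p_i$, the vectors $\partial^a\mu(p_i)$, $1\le|a|\le r$, are jointly linearly independent.
\end{itemize}
If $N\ge(2M+2)(d_r+M)$, almost every trigonometric polynomial map of sufficiently high degree is such a model (Lemma 4).

\begin{theorem}
Assume (G), fix $n,r\ge1$, and let the model be $r$-generic. There are $c,\sigma_0>0$ such that, for every $\sigma\le\sigma_0$, every sequential linear compression of length $K\le nd_r+M$ satisfies
\[
\frac{1}{{\rm vol}\,\Theta^n}\int_{\Theta^n}\Lambda(\theta)\,d\theta\ \ge\ c\,\sigma^{2r-2}.
\]
The compression may depend on $\sigma$. The same holds for the restriction of the model to the box $[0,2\pi-\gamma]^M$, if $\gamma>0$ is small enough.
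\end{theorem}

Thus $nd_r+M+1$ is the least length for which Theorem 1 holds, for every $n$, $M$ and $r$. With one number fewer the conclusion fails even on average.

\subsection{Explicit rates}

Theorem 1 does not say how $\sigma_0$ depends on $\epsilon$. In two cases we obtain power laws. The constant $A$ below is independent of $\theta$ and $\sigma$.

\begin{theorem}
(a) Let $n=1$, with noise as in Theorem 1. There is a sequential linear compression of length $d_r+M+1$ with $\Lambda(\theta)\le A\sigma^{2r}$ for all $\theta$ and $\sigma$.

(b) Assume (G), (P) or (V), and let $L$ divide $n$. For each $\sigma$ there is a sequential linear compression of length $nM(1+1/L)+L$ with $\Lambda(\theta)\le A\sigma^{2/L}$ for all $\theta$.
\end{theorem}

Theorems 2 and 3(a) together show that the best attainable loss falls in steps. For one spectrum from an $(r+1)$-generic model under (G), it is of exact order $\sigma^{2r}$ throughout the range $d_r+M+1\le K\le d_{r+1}+M$.

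\section{A worked example: reddened spectra}

Let a known spectrum be seen through an unknown dust column $p\in[0,1]$, so that
\[
\mu_i(p)=f_ie^{-p\kappa_i},
\]
with $f_i>0$ and distinct $\kappa_i>0$. Take case (G) with $C=I$. The exponentials and the constant function are linearly independent. By Proposition 1, fixed weights cannot make the loss vanish unless all $nN$ numbers are kept.

The total flux $\phi(p)=\sum_i\mu_i(p)$ has a strictly negative derivative. Let $\Phi$ be its inverse, extended by constants to a Lipschitz map $\R\to[0,1]$. Write $x^k$ for the $k$th spectrum and $\mathbf1$ for the vector of ones. Start with $y_1=\mathbf1^tx^1$ and $p^1=\Phi(y_1)$. For $k<n$ put
\[
y_{k+1}=\mu'(p^k)^tx^k+\eta\,\mathbf1^tx^{k+1},\qquad
p^{k+1}=\Phi\!\left(\frac{y_{k+1}-\mu'(p^k)^t\mu(p^k)}{\eta}\right),
\]
and finish with $y_{n+1}=\mu'(p^n)^tx^n$.

For $0<\eta\le1$, induction gives $|p^k-\theta^k|\le A|z|/\eta^{k-1}$. Each true MOPED vector is therefore within $A(\eta+|z|/\eta^{n-1})$ of one of the weighting vectors. Taking $\eta=\sigma^{1/n}$ in Lemma 1 of the appendix gives
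\[
\sup_\theta\Lambda(\theta)\le A\sigma^{2/n}
\]
with $n+1$ numbers. This is one fewer than (\ref{count}), because the total flux is monotonic and leaves no rival candidates to be separated. The example also shows the price of a long chain: each link amplifies the locating error by $1/\eta$.

\section{Comparison with other methods}

Correcting a rough estimate by one evaluation of the score is the one-step method of Le Cam (1956). The use of higher likelihood derivatives to recover the remaining information goes back to Fisher (1925); see Efron (1975) and Suzuki (1978, 1980). The number $d_r$ comes from this theory, since the maximum-likelihood estimate and the derivatives of orders $2,\ldots,r$ make $d_r$ numbers. Those summaries are nonlinear and require a fit to the uncompressed data, and Theorem 2 does not apply to them. Our results show that access to the data through weighted sums alone raises the count $nd_r$ by just $M+1$.

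A $K$-dimensional random projection retains on average only a fraction $K/N$ of the Fisher information of a spectrum in white noise (e.g.\ Pakrooh et al.\ 2015). Random projections can nevertheless identify the parameters. Breiding et al.\ (2021) show that $M+1$ generic sums identify a generic point of an algebraic model, and Eftekhari \& Wakin (2013) obtain stable recovery of all points with a count which depends on the geometry of the model. Lemma 7 below gives stable recovery of every point from $M+1$ sequential sums.

Sending a weak signal on top of a strong, decodable one is the principle of superposition coding (Cover 1972). Krieg, Novak \& Ullrich (2024), using an idea they credit to M.~Dolbeault, pack a discrete label and a real coordinate into one nonlinear measurement. Our separating sums do something similar, but they must be linear and must stay close to prescribed vectors.

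\section{Discussion}

At low noise, and with sequential weights, dispensing with the fiducial model costs $M+1$ numbers beyond the one per parameter used by MOPED. This suffices for every model satisfying the assumptions of section 2, whatever the size of the catalogue, and it is necessary for generic periodic models under (G).

The results concern what is possible, and we have not tested them numerically. The limit $\sigma\to0$ is taken with the model and $n$ fixed, and the threshold $\sigma_0$ of our construction may be extremely small for large $n$. At realistic noise levels the short chains of Theorem 3(b), or separate compression by Theorem 3(a), are the more plausible choices. Mixing spectra also couples their likelihoods. We do not know whether the exponent $2/L$ is optimal, and we have proved the lower bound only for case (G).

\appendix
\section*{Appendix}

We write $v^{[k]}\in\R^{nN}$ for the vector with $v\in\R^N$ in block $k$ and zeros elsewhere. The matrix $J(\theta)$ is the Jacobian of $m$, and $W(\theta)$ has columns $w_\alpha(\theta^k)^{[k]}$. The span of the weighting vectors is $V$, and $Q$ is the orthogonal projector onto $V^\perp$; both are functions of $y$. Matrix norms are Frobenius norms, and angle brackets denote expectations. The positive constants $A$ and $c$ may change from line to line. They may depend on the model, $n$, $r$ and $L$, but not on $\theta$, $\sigma$ or $\eta$.

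\subsection*{A1\quad The information loss}

\begin{lemma}
Every sequential linear compression satisfies
\begin{equation}
\Lambda(\theta)\le A\sigma^{-2}\left\langle\|QW(\theta)\|^2|z|^2\right\rangle \label{upper}
\end{equation}
in cases (G) and (P). In case (V) the same holds with $A\sigma^2$ added. In case (G) with $C=I$,
\begin{equation}
F-F^y=\sigma^{-2}\langle J^tQJ\rangle. \label{exact}
\end{equation}
\end{lemma}

\begin{proof}
Our families are differentiable in quadratic mean. For such a family, the score of any statistic is the conditional expectation of the full score $s$ (e.g.\ Pollard 2011). Hence $F-F^y=\langle{\rm Cov}(s\,|\,y)\rangle$.

Differentiating the likelihood gives $s=\sigma^{-2}W^tz+q$. Here $q=0$ in cases (G) and (P). In case (V) the components of $q$ are centred quadratic forms in $z/\sigma$, and $\langle|q|^2\rangle\le A$. In all cases $F\succeq\sigma^{-2}W^tJ\succeq c\sigma^{-2}I$.

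For fixed $\theta$, the vector $(I-Q)z=(I-Q)(x-m(\theta))$ is a function of $y$. Conditional expectation minimises mean square error, so
\[
\Tr(F-F^y)\le\left\langle|\sigma^{-2}W^tQz+q|^2\right\rangle.
\]
This proves the upper bounds.

Now take (G) with $C=I$, and let $Q_j$ be the projector after $j$ sums. Given $y_1,\ldots,y_j$, the vector $Q_jz$ is gaussian with mean zero and covariance $\sigma^2Q_j$. This follows by induction: given the past, $b_{j+1}$ is fixed, and $y_{j+1}$ reveals only the component of $Q_jz$ along $Q_jb_{j+1}$. Thus ${\rm Cov}(s\,|\,y)=\sigma^{-2}J^tQJ$.
\end{proof}

In case (G) we may always arrange $C=I$ by an invertible linear change of each spectrum. This preserves the class of compressions and all our hypotheses. Equation (\ref{exact}) then gives
\begin{equation}
\Lambda(\theta)\ge\frac{\Tr(F-F^y)}{\Tr F}\ge c\,\ell(\theta),\qquad
\ell(\theta)=\left\langle\|QJ(\theta)\|^2\right\rangle. \label{lower}
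\end{equation}

\begin{proof}[Proof of Proposition 1]
The columns of $J(\theta)$ span $\R^{nN}$ as $\theta$ varies. So $\max_\theta\|QJ(\theta)\|^2$ is positive and continuous on the compact set of nonzero orthogonal projectors, which proves (a).

If $\Lambda$ vanishes identically, then for each $\theta$ we have $QJ(\theta)=0$ for Lebesgue-almost all $x$. Taking a countable dense set of $\theta$ gives $Q=0$ almost everywhere, so $K\ge nN$. This proves (b).
\end{proof}

For the upper bounds we shall use the standard gaussian and Poisson moment estimates, which give $\langle|z|^\beta\rangle=O(\sigma^\beta)$ for every $\beta>0$, uniformly in $\theta$.

\subsection*{A2\quad Noise-free strategies}

An \emph{exact strategy} chooses a fixed number of vectors $b_j$ in turn, each from the earlier exact answers $t_i=b_i^tm(\theta)$. No regularity of this choice is assumed. At every stage the parameters consistent with the answers form a nonempty compact set. At the end, the strategy names a relatively open set $\Omega\subset\Theta^n$ which contains the consistent set. A \emph{branch} is a list $(b_1,b_2,\ldots;\Omega)$ which can occur, together with any labels attached along the way.

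\begin{lemma}
For every exact strategy there are $\tau>0$ and a measurable sequential rule, accepting arbitrary real answers, with the following properties. The rule always follows one of finitely many branches of the strategy. If every answer is within $\tau$ of $b_j^tm(\theta)$, then $\theta\in\Omega$.
\end{lemma}

\begin{proof}
We use induction on the number of remaining steps. The claim at a stage with consistent set $S$ is that such a rule exists for the remaining steps and works for all $\theta$ with $\dist(\theta,S)\le\tau$. With no steps left, this holds because $S$ is compact and $\Omega$ is open.

Otherwise let $b$ be the next vector, and put $f=b^tm$. For $t\in f(S)$, let $S_t=S\cap f^{-1}(t)$, and let $\tau_t$ be its tolerance from the inductive hypothesis. By compactness there is $\rho_t\in(0,\tau_t]$ such that
\[
\dist(\theta,S)\le\rho_t\ \mbox{ and }\ |f(\theta)-t|\le3\rho_t
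\quad\Longrightarrow\quad\dist(\theta,S_t)\le\tau_t.
\]
Cover $f(S)$ by finitely many intervals $|t-t_i|<\rho_{t_i}$, and let $\rho$ be the smallest radius. Choose $\tau\le\rho/2$ so that $\dist(\theta,S)\le\tau$ implies $\dist(f(\theta),f(S))\le\rho/2$.

On receiving the answer $y$, continue with the rule for the first $i$ such that $|y-t_i|\le2\rho_{t_i}$, or with $i=1$ if there is none. If $\dist(\theta,S)\le\tau$ and $|y-f(\theta)|\le\tau$, such an $i$ exists and $|f(\theta)-t_i|\le3\rho_{t_i}$. The inductive hypothesis then applies.
\end{proof}

Call a set \emph{$d$-thin} if it lies in a countable union of smooth submanifolds of dimension at most $d$. A $0$-thin set is countable. The next lemma holds for any number of spectra.

\begin{lemma}
Let $S\subset\Theta^n$. If $S$ is $d$-thin with $d\ge1$, then for almost every $b$ all the level sets of $b^tm$ in $S$ are $(d-1)$-thin. If $S$ is countable, then for almost every $b$ the function $b^tm$ is one-to-one on $S$.
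\end{lemma}

\begin{proof}
On a submanifold of Euclidean space, almost every linear function has only nondegenerate critical points (Guillemin \& Pollack 1974, ch.~1, \S7). These points are isolated, hence countable. Apply this to the image under $m$ of each positive-dimensional manifold in the cover of $S$. Away from the critical points, each level set is a submanifold of one dimension less.

For the second statement, each pair of distinct points of $S$ excludes only a hyperplane of vectors $b$.
\end{proof}

\subsection*{A3\quad Proof of Theorem 1}

In cases (G) and (P) we have $w_\alpha=\psi_{,\alpha}$, where $\psi=C^{-1}\mu$ and $\psi_i=\ln\mu_i$ respectively. Define
\[
u_\alpha=w_\alpha\quad(r=1),\qquad
u_\alpha=w_\alpha+\kappa\,\partial_\alpha^r\psi\quad(r\ge2).
\]
The matrix $(w_\alpha^t\mu_{,\beta})$ is positive definite. We fix $\kappa>0$ so small that $(u_\alpha^t\mu_{,\beta})$ is invertible throughout $\Theta$. Let $\eta>0$ be small.

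\medskip\noindent\emph{Step 1: an exact strategy.}
We construct a strategy with $nM+M+1$ steps and two properties.
\begin{itemize}
\item After answer $kM+1$, where $1\le k\le n$, it names $p^k\in\Theta$ such that $|\theta^k-p^k|<\eta$ for all consistent $\theta$.
\item Every vector is within $\eta$ of its \emph{target}. The target of $b_{kM+1+\alpha}$ is $u_\alpha(p^k)^{[k]}$, for $1\le k\le n$ and $1\le\alpha\le M$. The first $M+1$ targets are zero.
\end{itemize}
Each target is known by the time it is needed.

We maintain the following invariant for $k=1,\ldots,n$. The first $kM$ vectors involve only the first $k$ spectra, and the consistent set after $kM$ answers is $S^k\times\Theta^{n-k}$, with $S^k\subset\Theta^k$ compact and countable. For $k=1$ this follows from $M$ applications of Lemma 3. The lemma allows almost every vector, so it is always compatible with staying near a target.

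Suppose the invariant holds for $k$. By Lemma 3 there is a vector $b$, involving only the first $k$ spectra and within $\eta/2$ of target number $kM+1$, such that $b^tm$ is one-to-one on $S^k$. By compactness there is $\delta>0$ such that its values differ by at least $\delta$ at any two points of $S^k$ which are at least $\eta$ apart.

If $k=n$, take $b_{nM+1}=b$. Its answer determines $\theta$, and hence $p^n$. Take the last $M$ vectors equal to their targets.

If $k<n$, choose $b_{kM+1}$, involving the first $k+1$ spectra, so that
\[
|b_{kM+1}-b|<\eta/2,\qquad \max_\theta|(b_{kM+1}-b)^tm(\theta)|<\delta/2,
\]
and so that its level sets in the $M$-thin set $S^k\times\Theta$ are $(M-1)$-thin. Lemma 3 permits this. Two points of one level set have values of $b^tm$ differing by less than $\delta$, so their components in $S^k$ are less than $\eta$ apart. We may therefore take $p^k$ to be the $k$th component of any consistent point. Choose the next $M-1$ vectors by Lemma 3, on the first $k+1$ spectra and within $\eta$ of their targets. Each lowers the thinness by one, which restores the invariant for $k+1$.

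Finally put
\[
\Omega=\{\theta\in\Theta^n:|\theta^k-p^k|<\eta\mbox{ for all }k\}.
\]

\medskip\noindent\emph{Step 2: noisy data.}
Run the rule of Lemma 2 on the answers $y_j=b_j^tx$. It uses finitely many vectors, so there is $\tau'>0$ such that $|z|\le\tau'$ implies $\theta\in\Omega$. For fixed $\eta$, the event $|z|>\tau'$ contributes $O(\sigma^\beta)$ to (\ref{upper}), for every $\beta$ and uniformly in $\theta$. The same is true of its contribution to the mean square error of any estimate in $\Theta^n$. We assume $|z|\le\tau'$ from now on.

Let $B$ have as columns the last $nM$ vectors. On the convex set $\overline\Omega$, the matrix $B^tJ$ is within $A\eta$ of the block-diagonal matrix with blocks $(u_\alpha^t\mu_{,\beta})(p^k)$. The inverse of the latter is bounded independently of $\eta$. Integrating along segments gives, for small $\eta$,
\[
|B^t(m(\theta')-m(\theta''))|\ge c\,|\theta'-\theta''|\qquad(\theta',\theta''\in\overline\Omega).
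\]
Let $\hat\theta$ be a measurably chosen minimiser of $|B^tx-B^tm(\theta')|$ over $\overline\Omega$. It is a function of $y$. Since $|B^t(m(\hat\theta)-m(\theta))|\le2|B^tz|$, we have
\begin{equation}
|\hat\theta-\theta|\le A|z|, \label{est}
\end{equation}
with $A$ independent of $\eta$. This is the required estimate.

If $r=1$, each column of $W(\theta)$ is within $A\eta$ of a column of $B$, so $\|QW\|\le A\eta$.

\medskip\noindent\emph{Step 3: higher orders.}
If $r\ge2$, append the vectors $(\partial^a\psi(\hat\theta^k))^{[k]}$ for all $k$ and $1\le|a|\le r$, omitting the $M$ pure derivatives $\partial_\alpha^r$. The total length is
\[
nM+M+1+n(d_r-M)=nd_r+M+1.
\]
The omitted vectors are within $A\eta$ of $V$. Indeed $\partial_\alpha^r\psi=(u_\alpha-\psi_{,\alpha})/\kappa$, the vector $\psi_{,\alpha}(\hat\theta^k)^{[k]}$ belongs to $V$, and $u_\alpha(\hat\theta^k)^{[k]}$ is within $A\eta$ of a column of $B$.

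Expand $\psi_{,\alpha}(\theta^k)^{[k]}$ about $\hat\theta^k$ to order $r-1$. Every term lies in $V$ except one of order $r-1$, which involves an omitted vector. By (\ref{est}),
\[
\|QW(\theta)\|\le A\left(\eta|z|^{r-1}+|z|^r\right).
\]

For every $r\ge1$, Lemma 1 now gives
\[
\limsup_{\sigma\to0}\ \sigma^{2-2r}\sup_\theta\Lambda(\theta)\le A\eta^2.
\]
Choosing $A\eta^2<\epsilon$ completes the proof. \hfill$\Box$

\medskip
The only property of the first $M$ vectors which we needed is that $S^1$ is countable. If $n=1$ and they are the MOPED vectors at $\theta_0$, then $QW(\theta_0)=0$, and (\ref{upper}) gives $\Lambda(\theta_0)=0$ in cases (G) and (P). This proves the remark after Theorem 1.

\subsection*{A4\quad Proof of Theorem 2}

We first check that generic models exist.

\begin{lemma}
Let $N\ge(2M+2)(d_r+M)$, $s=(N+1)M+1$ and $\Delta\ge(r+1)s$. Almost every map $\T^M\to\R^N$ whose components are trigonometric polynomials of degree at most $\Delta$ is an $r$-generic model.
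\end{lemma}

\begin{proof}
Derivatives of orders $0,\ldots,r$ can be prescribed freely at any $s$ distinct points $p_i$. To prescribe them at $p_i$ and make them vanish at the other points, multiply
\[
\prod_{l\ne i}\Big[\sum_\alpha\big(1-\cos(p_\alpha-p_{l\alpha})\big)\Big]^{r+1}
\]
by a polynomial of degree at most $r$ in the functions $\sin(p_\alpha-p_{i\alpha})$. Evaluation of these derivatives is therefore a submersion in the coefficients, and we may count codimensions.

Failure of (ii) at given points is a finite union of conditions of codimension at least $N-(2M+2)d_r+1$. This exceeds the dimension $(2M+2)M$ of the choice of points. Failure of injectivity has codimension $N>2M$.

If (i) fails, there are an $N\times M$ matrix $B$ of rank $M$, a vector $t\in\R^M$, and $s$ distinct points at which $B^t\mu=t$ and the Jacobian of $B^t\mu$ is singular. These conditions have codimension at least $s(M+1)$. The choice of $B$, $t$ and the points has dimension $(N+1)M+sM$, which is smaller.

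In each case the bad coefficients form the projection of finitely many manifolds of dimension less than that of coefficient space. They are therefore a null set. Full rank follows from (ii).
\end{proof}

Fix an $r$-generic model with $C=I$, and put $X=(\T^M)^n$.

\begin{lemma}
Let $Y\subset X$ be a nonempty submanifold of codimension $j<M$. The vectors $b$ for which $b^tm$ is constant on $Y$ form a space of dimension at most $j$.
\end{lemma}

\begin{proof}
Let $n=1$, and suppose that there are $j+1$ independent such vectors. Add $M-j-1$ vectors whose sums have independent differentials on $Y$ at some point. The resulting $M$ vectors are independent, and their sums are all constant on an arc in $Y$. This contradicts (i).

For $n>1$, shrink $Y$ so that its projection to the first factor has constant rank and its image is a submanifold, of codimension $j_1$ say. A fibre of the projection has codimension $j-j_1$ in the remaining factors. Consider the map which deletes the first block of $b$, acting on the space in question. Its image has dimension at most $j-j_1$, by induction applied to a fibre. Its kernel has dimension at most $j_1$, by the case $n=1$.
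\end{proof}

Let $O(p)$ be the span of the $\partial^a\mu(p)$ with $1\le|a|\le r$, and let $\mathcal O(\theta)=\bigoplus_kO(\theta^k)^{[k]}$. This space has dimension $nd_r$. Define
\[
g(V,\theta)=\sum_k\sum_{1\le|a|\le r}\big|Q\,(\partial^a\mu(\theta^k))^{[k]}\big|^2.
\]
The function $g$ is continuous, is bounded by some $g_{\max}$, and vanishes precisely when $\mathcal O(\theta)\subset V$.

\begin{lemma}
There is $H_0>0$ with the following property. Let $\theta$ be uniform on $X$, and let $nd_r+M$ orthonormal vectors be chosen in turn, each a measurable function of the earlier exact answers. Then their span satisfies $\langle g(V,\theta)\rangle\ge H_0$.
\end{lemma}

\begin{proof}
For a subspace $V'$ of dimension $M+1$, let $h(V',\theta)$ be the minimum of $g(V,\theta)$ over all $V\supset V'$ of dimension $nd_r+M$. This function is continuous. Counting dimensions shows that
\begin{equation}
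h(V',\theta)=0\quad\Longrightarrow\quad V'\cap\mathcal O(\theta)\ne\{0\}. \label{meet}
\end{equation}
It suffices to bound $\langle h\rangle$ from below, with $V'$ the span of the first $M+1$ vectors.

\medskip\noindent\emph{A backward recursion.}
A state of level $j\le M$ is a pair $(B,t)$, where $B$ has $j$ orthonormal columns and $t\in\R^j$. Call it \emph{regular} if $S=\{\theta:B^tm(\theta)=t\}$ is nonempty and $B^tJ$ has rank $j$ on $S$. For a regular state, let $\nu_{B,t}$ be the probability measure on $S$ with density proportional to $\det(B^tJJ^tB)^{-1/2}$ relative to surface measure. Its support is all of $S$. By the implicit function theorem and compactness of $X$, the regular states form an open set, on which $\nu_{B,t}$ is weakly continuous. The state of level zero carries the uniform measure.

Take a regular state of level $j<M$ and a unit vector $b\perp B$. By Lemma 5, the analytic function $b^tm$ is constant on no nonempty open subset of $S$. Its critical set is therefore null, and its distribution under $\nu_{B,t}$ is absolutely continuous. By Sard's theorem the next state is almost surely regular. By the coarea formula, the conditional law of $\theta$ given the new answer is the measure $\nu$ of the new state.

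On regular states define
\begin{align*}
H_M(B,t)&=\min_b\int h({\rm span}(B,b),\theta)\,d\nu_{B,t}(\theta),\\
H_j(B,t)&=\min_b\int H_{j+1}\big((B,b),(B,b)^tm(\theta)\big)\,d\nu_{B,t}(\theta)\qquad(j<M),
\end{align*}
where $b$ runs over unit vectors orthogonal to $B$. Put $H_j=0$ on the other states.

By downward induction, each $H_j$ is bounded and is continuous on the regular states. Indeed, for given $(B,t,b)$ the integrand is bounded, and is jointly continuous at $(B,b,\theta)$ for $\nu_{B,t}$-almost every $\theta$. Weak continuity of $\nu$ then makes the integral continuous in $(B,t,b)$. The minimum is over a compact sphere which varies continuously with $B$, so it is attained and is continuous.

Successive conditioning gives $\langle h\rangle\ge H_0$ for every strategy. It remains to prove that $H_0>0$. We claim that, \emph{for each $B$ with $M$ columns, at most $M$ regular states $(B,t)$ have $H_M(B,t)=0$}. Granting this, $H_{M-1}$ is positive on every regular state, because the last answer has no atoms and the minimum is attained. Positivity then passes down the recursion to $H_0$.

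\medskip\noindent\emph{Proof of the claim.}
Let $V_M$ be the span of $B$, and let $(B,t)$ be regular with $H_M(B,t)=0$. By (\ref{meet}), there is a space $V'=V_M+\R b$ which meets $\mathcal O(\theta)$ nontrivially for every $\theta\in S$.

We first show that $V_M$ involves only one spectrum. This is trivial if $n=1$. Otherwise note that, by (ii), the projection of $V'$ to any one block meets $O(p)$ nontrivially for at most $M+1$ points $p$. Thus $S$ is covered by finitely many tori $\{\theta^k=p\}$, each of the same dimension as $S$. One of them contains an open subset of $S$, which is then open in that torus. Every sum with weights in $V_M$ is constant on this subset. By Lemma 5 with $j=0$, applied to the other $n-1$ spectra, $V_M$ lies in block $k$. This index is determined by $B$, and we regard $V_M$ as a subspace of $\R^N$.

It follows that $S=\{\theta:\theta^k\in E_t\}$, where $E_t$ is a nonempty regular level set of a smooth map $\T^M\to\R^M$. This map is not onto, so its degree modulo 2 is zero, and $E_t$ has an even number of points. Choose distinct $p,p'\in E_t$. We next show that
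\begin{equation}
V_M\cap\big(O(p)+O(p')\big)\ne\{0\}. \label{pair}
\end{equation}

Suppose that $b$ has a nonzero block $b^l$ with $l\ne k$. By (ii) we can choose $\theta\in S$ with $\theta^k=p$ and $b^l\notin O(\theta^l)$. A nonzero element of $V'\cap\mathcal O(\theta)$ must then have zero coefficient on $b$. It therefore lies in $V_M\cap O(p)$.

Suppose instead that $b$ lies in block $k$. Then $V'$ contains nonzero vectors of both $O(p)$ and $O(p')$, and these are independent by (ii). The plane they span meets the hyperplane $V_M$ of $V'$ nontrivially. This proves (\ref{pair}).

The sets $E_t$ for different $t$ are disjoint. If $M+1$ values of $t$ had $H_M(B,t)=0$, then (\ref{pair}) and (ii) would give $M+1$ independent vectors in $V_M$. This is impossible.
\end{proof}

We now restore the noise. Given a compression, orthonormalise its vectors as they arrive. Replace any redundant vector by a new orthogonal one, and extend the length to $nd_r+M$. The new sums determine the old ones, so the loss does not increase.

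Take $\theta$ uniform on $X$. The proof of Lemma 1 shows that $y_j=b_j^tm(\theta)+\sigma\xi_j$, where the $\xi_j$ are independent standard gaussians, independent of $\theta$. For fixed $\xi$, the vectors are measurable functions of the exact answers. Lemma 6 therefore gives $\langle g(V,\theta)\rangle\ge H_0$, the average now being over both $\theta$ and the noise. This applies also to a compression designed for the box, since it is defined for all data.

Let $X'=X$ for the torus and $X'=[\gamma,2\pi-2\gamma]^{nM}$ for the box. Choose $R$ large and $\gamma$ small, independently of $\sigma$ and of the compression, so that the event
\[
\mathcal E=\{\theta\in X',\ |z|\le R\sigma\}
\]
has probability at least $1-H_0/(2g_{\max})$. Then $\langle1_{\mathcal E}\,g\rangle\ge H_0/2$.

Let $v$ be uniform in the unit ball of $\R^{nM}$, and let $\sigma\le\gamma$. On $\mathcal E$, the point $\theta+\sigma v$ lies in the parameter domain, and $|x-m(\theta+\sigma v)|\le(R+A)\sigma$. The density of $x$ under $\theta+\sigma v$ is thus at least $e^{-(R+A)^2/2}$ times its density under $\theta$. Since $Q$ depends only on $x$,
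\[
\int_{\Theta^n}\ell(\theta)\,d\theta
\ \ge\ {\rm avg}_v\int_{X'}\ell(\theta+\sigma v)\,d\theta
\ \ge\ c\left\langle1_{\mathcal E}\ {\rm avg}_v\|QJ(\theta+\sigma v)\|^2\right\rangle.
\]

Up to an error $O(\sigma^r)$, each column of $QJ(\theta+\sigma v)$ is a polynomial in $v$ with coefficients $\sigma^{|a|}Q(\partial^a\mu_{,\alpha}(\theta^k))^{[k]}/a!$, where $|a|\le r-1$. On polynomials of bounded degree, the mean square over the ball is at least a constant times the sum of the squared coefficients. Hence
\[
{\rm avg}_v\|QJ(\theta+\sigma v)\|^2\ge c\,\sigma^{2r-2}g(V,\theta)-A\sigma^{2r}.
\]
It follows that $\int\ell\ge cH_0\sigma^{2r-2}-A\sigma^{2r}$. For small $\sigma$, inequality (\ref{lower}) completes the proof. \hfill$\Box$

\subsection*{A5\quad Proof of Theorem 3}

\begin{lemma}
Consider a group of spectra with $D$ parameters in total. There is a sequential rule with $D+1$ steps, using vectors from a finite list, which returns a point $\hat\theta$ of the parameter space such that
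\[
|\hat\theta-\theta|\le A\max_j|y_j-b_j^tm(\theta)|
\]
for every $\theta$ and all real answers $y_j$.
\end{lemma}

\begin{proof}
We build an exact strategy with the following invariant. After $j\le D$ answers, the differentials of the $j$ sums have rank $j$ on the consistent set, except on a countable subset $Z_j$, where they have rank $j-1$. Initially $Z_0$ is empty.

For $j<D$, the points of rank $j$ lie in a submanifold $Y$ of dimension $D-j$. As in Lemma 3, for almost every $b$ the function $b^tm$ has countably many critical points on $Y$. Since $J$ has rank $D$, almost every $b$ also raises the rank at every point of $Z_j$. A vector with both properties preserves the invariant.

After $D$ answers the consistent set is countable. Choose $b_{D+1}$ so that its sum is one-to-one on this set and raises the rank to $D$ on $Z_D$. A single consistent point remains, and there the map $(b_j^tm)_{j\le D+1}$ has rank $D$. Let $\Omega$ be a neighbourhood of this point on whose closure the map has a Lipschitz inverse.

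Apply Lemma 2, and let $\hat\theta$ be a least-squares fit to the answers over $\overline\Omega$. There are finitely many branches, so the stated bound holds with one constant whenever all the errors are at most $\tau$. If some error exceeds $\tau$, the bound holds after increasing $A$, because the parameter space is bounded.
\end{proof}

For part (a), apply Lemma 7 with $D=M$ to obtain $|\hat\theta-\theta|\le A|z|$. Append the $d_r$ vectors $\partial^a\psi(\hat\theta)$ with $1\le|a|\le r$; in case (V), append the $M$ vectors $w_\alpha(\hat\theta)$. Taylor's theorem gives $\|QW(\theta)\|\le A|z|^r$, and Lemma 1 gives $\Lambda\le A\sigma^{2r}$.

For part (b), split the catalogue into $L$ groups with $D=nM/L$ parameters each. Write $\theta_{(l)}$ for the parameters of group $l$, and put $\eta=\sigma^{1/L}$. Locate the first group by Lemma 7, using $D+1$ sums.

Suppose that group $l<L$ has the estimate $\hat\theta_{(l)}$, and let $v_1,\ldots,v_D$ be its MOPED vectors at that estimate. Run the rule of Lemma 7 on group $l+1$. When the rule asks for its $i$th vector $e_i$, with $i\le D$, form instead the sum $y=(v_i+\eta e_i)^tx$. Subtract from $y$ the value of $v_i^tm$ predicted by $\hat\theta_{(l)}$, divide by $\eta$, and pass the result to the rule. This answer is in error by at most
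\[
A\big(|\hat\theta_{(l)}-\theta_{(l)}|+|z|\big)/\eta.
\]
The last vector $e_{D+1}$ is used directly. After group $L$ has been located, append its $D$ MOPED vectors.

The length is $L(D+1)+D=nM(1+1/L)+L$. Induction gives $|\hat\theta_{(l)}-\theta_{(l)}|\le A|z|/\eta^{l-1}$. The vectors $e_i$ are bounded, so
\[
\|QW(\theta)\|\le A\left(\eta+|z|/\eta^{L-1}\right).
\]
Lemma 1 yields $\Lambda\le A(\eta^2+\sigma^2\eta^{2-2L}+\sigma^2)\le A\sigma^{2/L}$. \hfill$\Box$

\section*{References}
\begin{flushleft}
Alsing J., Wandelt B., 2018, MNRAS, 476, L60\\
Breiding P., Gesmundo F., Micha{\l}ek M., Vannieuwenhoven N., 2021, arXiv:2108.13208\\
Cover T. M., 1972, IEEE Trans.\ Inf.\ Theory, 18, 2\\
Efron B., 1975, Ann.\ Statist., 3, 1189\\
Eftekhari A., Wakin M. B., 2013, arXiv:1306.4748\\
Fisher R. A., 1925, Proc.\ Camb.\ Phil.\ Soc., 22, 700\\
Graff P., Hobson M. P., Lasenby A., 2011, MNRAS, 413, L66\\
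Guillemin V., Pollack A., 1974, Differential Topology. Prentice-Hall\\
Heavens A. F., Jimenez R., Lahav O., 2000, MNRAS, 317, 965 (HJL)\\
Krieg D., Novak E., Ullrich M., 2024, arXiv:2412.06468\\
Le Cam L., 1956, Proc.\ Third Berkeley Symp.\ Math.\ Statist.\ Probab., 1, 129\\
Li X., Heavens A. F., Jaffe A. H., 2026, arXiv:2612.25086\\
Pakrooh P., Pezeshki A., Scharf L. L., Cochran D., Howard S. D., 2015, arXiv:1504.01081\\
Pollard D., 2011, arXiv:1107.3797\\
Protopapas P., Jimenez R., Alcock C., 2005, MNRAS, 362, 460\\
Pyne S., Joachimi B., Gordon C., Lin K., 2026, arXiv:2609.04829\\
Suzuki T., 1978, Osaka J.\ Math., 15, 575\\
Suzuki T., 1980, Osaka J.\ Math., 17, 245\\
Tegmark M., Taylor A. N., Heavens A. F., 1997, ApJ, 480, 22
\end{flushleft}

\end{document}
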